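# A Slicing Proof of the Dual Maurey-Carl Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual Maurey-Carl theorem bounds the entropy numbers of an operator from a Hilbert space into $\ell_\infty^m$, and with them the covering numbers of maximum margin classes. Williamson, Smola and Schölkopf proved it with the constant $102.88$. We derive it from one elementary fact: a slice of a ball which avoids the centre lies in a smaller ball. The argument uses no probability, duality or binomial estimates. The paper contains:

- a proof of the theorem by a single induction on $m$, with constant $5$ for every index $k$;
- the constant $\sqrt7$ for $k\le m$, and exponential decay for $k>m$, from the same inequality;
- explicit covering number bounds for maximum margin classes at all scales;
- a counterexample to the conjecture that the identity has the largest entropy numbers among operators $\ell_2^m\to\ell_\infty^m$ of norm one.

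## 1 Introduction

Generalization bounds for maximum margin classifiers can be obtained from the covering numbers of

$$\mathcal F:=\{\mathbf x\mapsto \mathbf w\cdot\mathbf x:\ \|\mathbf w\|\le1,\ \|\mathbf x\|\le 1\},$$

where $\mathbf w$ and $\mathbf x$ lie in a Hilbert space $H$. On a sample of $m$ points, this class is the image of the unit ball under an operator $H\to\ell_\infty^m$. Williamson, Smola and Schölkopf [17] develop this point of view. Their central result, stated as Theorem 15 and proved as Theorem 27, is the dual Maurey-Carl bound [5, 6] for such operators with an explicit constant.

We prove that bound by building a cover one coordinate at a time. Rounding a coordinate to the integer $j$ confines $\mathbf w$ to a ball whose squared radius is smaller by $j^2$. Summing over $j$ completes an induction, and the theorem follows on choosing one parameter.

Section 2 fixes notation. Sections 3 and 4 state the results and relate them to earlier work. The proofs are in Appendix A, where the first two make up the whole proof of the main theorem.

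## 2 Definitions

Throughout, $H$ is a real Hilbert space of any dimension, $U_H$ is its closed unit ball, and $\ell_\infty^m$ is $\mathbb R^m$ with the maximum norm. We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm.

**Definition 1 (Covering and entropy numbers)** *A set $C\subset\ell_\infty^m$ is an $\epsilon$-cover of $A\subset\ell_\infty^m$ if each point of $A$ is at distance less than $\epsilon$ from a point of $C$. The least size of such a cover is $\mathcal N(\epsilon,A)$. For a bounded linear operator $T:H\to\ell_\infty^m$ and an integer $k\ge1$,*

$$e_k(T):=\inf\{\epsilon>0:\ \log\mathcal N(\epsilon,T(U_H))\le k-1\}.$$

The cover $\{0\}$ shows that $e_k(T)\le\|T\|$.

**Definition 2 (Evaluation operator)** *Given $\mathbf x_1,\dots,\mathbf x_m\in H$ and $0\le n\le m$, let*

$$S_n:H\to\ell_\infty^n,\qquad S_n\mathbf w:=(\mathbf w\cdot\mathbf x_1,\dots,\mathbf w\cdot\mathbf x_n).$$

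*The uniform covering number $\mathcal N^m(\epsilon,\mathcal F)$ is the supremum of $\mathcal N(\epsilon,S_m(U_H))$ over $\mathbf x_1,\dots,\mathbf x_m\in U_H$.*

The coordinates of a bounded operator $T:H\to\ell_\infty^m$ are bounded linear functionals. Hence every such $T$ has the form $S_m$, with $\|T\|=\max_i\|\mathbf x_i\|$.

## 3 Entropy Numbers of Evaluation Operators

For $b>1$ put $\theta(b):=\sum_{j\in\mathbb Z}b^{-j^2}$. All our covering bounds come from the next lemma.

**Lemma 3 (Slicing)** *Let $\mathbf x_1,\dots,\mathbf x_m\in U_H$ and $b>1$. For every closed ball $B\subset H$ of radius $R\ge0$, with any centre,*

$$\mathcal N(1,S_m(B))\le b^{R^2}\,\theta(b)^m. \tag{1}$$

The ingredients are classical. The decrease of the squared radius is the one-step estimate for the relaxation method [1] and the perceptron [10]. Splitting a class by its value at one sample point is the pattern of Sauer's lemma [13] and, more closely, of its sequential version by Rakhlin, Sridharan and Tewari [12]. The weights $b^{-j^2}$ are a standard device for counting lattice points in a ball [9]. What we add is their combination into a direct proof of the following theorem.

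### 3.1 The Dual Maurey-Carl Theorem

**Theorem 4 (Dual Maurey-Carl)** *For all integers $k,m\ge1$ and every bounded linear operator $T:H\to\ell_\infty^m$,*

$$e_k(T)\le5\,\|T\|\left(k^{-1}\log\left(\frac mk+1\right)\right)^{1/2}. \tag{2}$$

This is Theorem 15 of [17], with $5$ in place of $102.88$.

The proof in [17], which is credited there to Carl, factorises $T$ through $\ell_p^m$. It uses the dual Sudakov inequality [11], Gaussian moment bounds, Schütt's estimate [14], interpolation and numerical maximisation. Later proofs are shorter but invoke a duality theorem for entropy. Attias and Kontorovich [3, Lemma 20] combine Maurey's sampling argument with the theorem of Artstein, Milman and Szarek [2]. Temlyakov [16], who treats more general spaces, combines greedy approximation with the duality theorem of [4]. A further route is the Gaussian shift argument of [8], which bounds a packing number by the reciprocal of a small ball probability. That probability must then be estimated using Šidák's correlation inequality [15].

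The closest elementary result is due to Zhang [18, Theorem 4]. He derives $\log\mathcal N^m(\epsilon,\mathcal F)=O(\epsilon^{-2}\log(m/\epsilon))$ from an online mistake bound. At $\epsilon=m^{-1/2}$ this is of order $m\log m$, whereas (2) requires order $m$ at that scale. The loss can be avoided by repeating a greedy step until every residual is small, in the manner of Frieze and Kannan [7]. One must then bound the number of steps, count the possible outcomes and invert the count. Lemma 3 treats each sample point once, and its induction hypothesis already contains the count.

Other choices of $b$ improve the constant for $k\le m$ and give the exponential decay for $k>m$. In [17] the latter needs a separate estimate for operators of finite rank.

**Theorem 5 (Both ranges of $k$)** *Under the hypotheses of Theorem 4,*

$$e_k(T)\le\|T\|\begin{cases}\sqrt7\left(k^{-1}\log\left(\frac mk+1\right)\right)^{1/2}&\text{if }k\le m,\\[4pt] 32\,m^{-1/2}\,2^{-k/m}&\text{if }k>m.\end{cases} \tag{3}$$

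Together with $e_k(T)\le\|T\|$, this contains Lemma 16 of [17], where the two constants are $102.88$ and $823.04$. Appendix B discusses the best possible constant.

## 4 Covering Numbers and Sample Size

Lemma 3 also bounds the covering numbers of $\mathcal F$ directly, independently of the dimension of $H$.

**Theorem 6 (Covering numbers for $\mathcal F$)** *For all $m\ge1$ and $\epsilon>0$,*

$$\log\mathcal N^m(\epsilon,\mathcal F)\le\min\left\{\frac{\log(2+6m\epsilon^2)}{\epsilon^2},\ \ m\log\left(\frac43+\frac{16}{3\epsilon\sqrt m}\right)\right\}. \tag{4}$$

The first term is the useful one above the scale $m^{-1/2}$, and the second below it. These are the two regimes of Theorem 17 of [17], with explicit constants and with the sharper logarithm mentioned in a footnote there.

## 5 Conclusions

The dual Maurey-Carl theorem follows from expanding one squared norm and summing a geometric series. The same inequality handles all scales, and its constants can be checked by hand. We have not determined the best constant. In particular, we neither prove nor refute the value $1.86$ conjectured in [17].

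## A Proofs

**Proof (Lemma 3)** We use induction on $m$. For $m=0$ the image is a single point, and $1\le b^{R^2}$.

Let $m\ge1$. Translating $B$ only translates its image, so assume $B$ is centred at $0$. For $j\in\mathbb Z$, let $B_j$ consist of those $\mathbf w\in B$ for which $\mathbf w\cdot\mathbf x_m$, rounded towards zero, equals $j$. Such a $\mathbf w$ satisfies $|\mathbf w\cdot\mathbf x_m-j|<1$ and $j\,(\mathbf w\cdot\mathbf x_m)\ge j^2$. Therefore

$$\|\mathbf w-j\mathbf x_m\|^2=\|\mathbf w\|^2-2j\,(\mathbf w\cdot\mathbf x_m)+j^2\|\mathbf x_m\|^2\le R^2-j^2 .$$

So each nonempty $B_j$ lies in a ball of radius $\sqrt{R^2-j^2}$. By induction, $S_{m-1}(B_j)$ has a $1$-cover with at most $b^{R^2-j^2}\theta(b)^{m-1}$ points. Appending $j$ as the last coordinate of each point gives a $1$-cover of $S_m(B_j)$. The union of these covers is a $1$-cover of $S_m(B)$, of size at most

$$\sum_{j\in\mathbb Z}b^{R^2-j^2}\theta(b)^{m-1}=b^{R^2}\theta(b)^m .\qquad\blacksquare$$

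**Proof (Theorem 4)** We may assume $\|T\|=1$, so that $T=S_m$ with all $\mathbf x_i\in U_H$. We have $\theta(b)\le1+2\sum_{j\ge1}b^{-j}=1+\frac2{b-1}$, and $\log(1+t)\le\frac32t$ for $t\ge0$. Lemma 3 with $R=1/\epsilon$, rescaled by $\epsilon$, therefore gives

$$\log\mathcal N(\epsilon,T(U_H))\le\frac{\log b}{\epsilon^2}+\frac{3m}{b-1}\qquad(\epsilon>0,\ b>1). \tag{5}$$

Set $\epsilon^2=25k^{-1}\log(1+m/k)$. If $k\le3$, then $\epsilon^2\ge\frac{25}3\log\frac43>1$, so $e_k(T)\le1<\epsilon$. If $k\ge4$, take $b=(1+m/k)^6\ge1+6m/k$. The right side of (5) is then at most

$$\frac{6k}{25}+\frac k2\le\frac{3k}4\le k-1,$$

so again $e_k(T)\le\epsilon$. ∎

**Proof (Theorem 5)** Assume $\|T\|=1$. For $k\le m$, set $\epsilon^2=7k^{-1}\log(1+m/k)$. If $k\le7$, then $\epsilon\ge1\ge e_k(T)$. Otherwise take $b=(1+m/k)^3$, which is at least $1+7m/k$ because $m/k\ge1$. The right side of (5) is then at most $3k/7+3k/7\le k-1$.

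For the other range, use

$$\theta(b)\le1+2\int_0^\infty b^{-t^2}\,dt=1+\sqrt{\pi/\ln b}.$$

For any $\epsilon>0$, Lemma 3 with $R=1/\epsilon$ and $\ln b=m\epsilon^2/4$ gives

$$\mathcal N(\epsilon,T(U_H))\le e^{m/4}\left(1+\frac{2\sqrt\pi}{\epsilon\sqrt m}\right)^m\le\left(\frac43+\frac{16}{3\epsilon\sqrt m}\right)^m, \tag{6}$$

since $e^{1/4}<4/3$ and $\sqrt\pi<2$. If $k>m$, put $u=2^{(k-1)/m}\ge2$ and $\epsilon=16/(u\sqrt m)$. The right side of (6) equals $((4+u)/3)^m\le u^m=2^{k-1}$. Hence $e_k(T)\le\epsilon\le32\,m^{-1/2}2^{-k/m}$. ∎

**Proof (Theorem 6)** Inequalities (5) and (6) hold for $T=S_m$ whenever all $\mathbf x_i\in U_H$. The first bound is (5) with $b=1+3m\epsilon^2$. The second is (6). ∎

## B The Identity Is Not Extremal

The value $1.86$ proposed in [17] rests on the conjecture that $e_k(T)\le e_k(\mathrm{id}:\ell_2^m\to\ell_\infty^m)$ for all $k$ and all $T:\ell_2^m\to\ell_\infty^m$ of norm one. This comparison fails for $m=3$ and $k=2$.

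**Proposition 7** *There is an operator $T:\ell_2^3\to\ell_\infty^3$ with $\|T\|=1$ and $e_2(T)>e_2(\mathrm{id}:\ell_2^3\to\ell_\infty^3)$.*

**Proof** Let $a=1/\sqrt2$. No point of the Euclidean unit ball has one coordinate above $a$ and another below $-a$. The ball therefore lies in $[-a,1]^3\cup[-1,a]^3$, and $e_2(\mathrm{id})\le(1+a)/2<0.86$.

Now take coplanar unit vectors $\mathbf w_1,\mathbf w_2,\mathbf w_3$ at mutual angles of $120^\circ$. Let the rows of $T$ be the three unit vectors $(\mathbf w_i-\mathbf w_j)/\sqrt3$ with $i<j$. Then $\|T\|=1$, and $\|T\mathbf w_i-T\mathbf w_j\|_\infty\ge\sqrt3$ for $i\ne j$. If two balls cover these three images, one of them contains two. Hence $e_2(T)\ge\sqrt3/2>0.86$. ∎
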